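# MinMax Fountain: Constant-Factor Optimal One-Way Aggregation under Unknown Packet Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In global aggregation, a central device estimates the sum of vectors held by $n$ local devices. MinMax Sampling minimizes the largest per-coordinate variance among unbiased sampling schemes, and its adaptive version works when the network delivers a prefix of the transmission. We ask what any code can achieve when the network delivers an arbitrary subset of unknown size. We consider one-way schemes with shared randomness, numbered packets, and losses independent of that randomness.

Fix a common bound on the sorted magnitudes of the local vectors, and any target curve of mean squared error against packets received. We determine the shortest possible packet by an explicit integral, up to constant factors in the packet length and in $n$. The lower bound covers biased estimators and joint decoding. For unbiased schemes, the characterization extends to devices with different magnitude bounds and packet lengths.

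We also give an unbiased code that needs no prior knowledge of the vector $X$. Its packets hold $O(\log(1/\varepsilon))$ bits and one scale exponent. Any $K$ of them match the variance of $K$ optimal MinMax samples, down to a floor of $\varepsilon^2\|X\|_2^2$. For Zipf magnitudes with exponent above $1/2$, no code with sample-sized packets saves more than a constant factor throughout a polynomial range of packet counts. The results are theoretical, and our constants are large.

## 1 INTRODUCTION

### 1.1 Background and Motivation

Federated learning and wide-area monitoring both require the sum $V=\sum_i V_i$ of vectors $V_i\in\mathbb R^m$ stored on distant devices. Zhao et al. [1] ask for a communication scheme with three properties:

- **Fast** encoding on the local devices.
- **Adaptive** use of whatever bandwidth each device has.
- **Accurate** estimation of every coordinate of $V$.

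Their MinMax Sampling keeps the value $x_j$ of a local vector $X$ with probability $x_j^2/(x_j^2+C)$. For $K$ expected samples, $C=C_X(K)$ solves
$$\sum_j \frac{x_j^2}{x_j^2+C}=K. \tag{1}$$
We set $C_X(K)=0$ if $X$ has at most $K$ non-zero values. Every non-zero value is then estimated with variance $C_X(K)$, and no unbiased sampling scheme has a smaller maximum variance. A second version sends samples in priority order, so transmission can stop at any time.

Two questions remain. First, the optimality is only among sampling schemes. Second, the adaptivity requires that everything sent before the stopping time arrives. A congested link drops packets, and restoring a prefix costs acknowledgments and retransmissions.

We address both questions together. The senders receive no feedback, and the central device uses whichever packets arrive. Accuracy is then a curve, with one value for each number of received packets. **Which curves can be achieved by any code?**

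### 1.2 Limitations of Prior Art

**Sampling-based schemes:** A lost sample may hold the largest value. Repeating samples runs into the coupon-collector effect. Priority encoding transmission [2] can make any $K$ of $L$ packets reveal the first $K$ samples, but it multiplies the packet length by $1+\frac12+\dots+\frac1L$.

**Sketch-based schemes:** EDEN [3] is unbiased and tolerates packet loss. Its guarantee depends on the full norm of the vector, as do the variance bounds for Count Sketch in [4]. For skewed data, such bounds can be far above $C_X(K)$. Random measurements in compressed sensing are interchangeable [5], but stable recovery of $k$ values needs $\Omega(k\log(m/k))$ of them [6].

**Compression-based schemes:** Multiple description coding [7, 8] studies reconstruction from subsets of packets. The closest result is by Tian, Mohajer and Diggavi [9], who determine the symmetric rate for a Gaussian source within an additive constant per coordinate. Here that gap amounts to $\Theta(m)$ bits per packet, whereas a sample has $O(\log m)$ bits.

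### 1.3 Our Proposed Algorithm

Suppose the $j$-th largest magnitude on every device is at most $u_j$. Suppose we want mean squared error at most $\sum_i D(K_i)$ on each coordinate whenever $K_i$ packets arrive from device $i$. We prove that the necessary and sufficient packet length is
$$W_n=\sum_j\int_0^{u_j^2}\ \max_{K:\ D(K)\le nc}\ \frac{1}{K\,(c+D(K))}\ dc,$$
up to rounding and constant factors in the length and in $n$. Zero coordinates cost nothing, so the size of the key space does not appear.

We call the matching code **MinMax Fountain**. It never transmits keys. Large values are split into binary digits and stored in hash tables, which are protected by nested parity checks. Small values share one-bit random projections, each of which serves many packet counts.

The code has two versions. $\mathrm{Fountain}_{\mathrm{opt}}$ is tuned to given $u_j$ and $D$. $\mathrm{Fountain}_{\mathrm{adp}}$ needs neither, and follows the MinMax curve of the vector it is given.

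### 1.4 Main Contribution

In the one-way model of Section 2, we prove the following.

- For devices with a common magnitude bound, $W_n$ characterizes the packet length of all schemes, biased or not, up to the constants above (Theorem 3.6).
- For unbiased schemes with unequal devices, coding each device separately is optimal up to constant factors in packet length (Theorem 3.7).
- Any $K$ packets of $\mathrm{Fountain}_{\mathrm{adp}}$ give an unbiased estimate with variance at most $\max\{C_X(K),\varepsilon^2\|X\|_2^2\}$. At polynomial precision, a packet is a constant factor longer than a sample (Theorem 3.4).
- For Zipf magnitudes with exponent above $1/2$ and enough keys, making every one of $L$ packets worth $G$ MinMax samples takes $\Theta(G\log L)$ bits per packet (Corollary 4.1).

## 2 PRELIMINARY

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n,\ m$ | Numbers of local devices and of keys |
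| $X$ | One local vector |
| $L,\ w$ | Packets sent by a device, and bits per packet |
| $K_i$ | Packets received from device $i$ |
| $U,\ D$ | Magnitude envelope and target curve |
| $A$ | An absolute constant ($3\cdot10^5$ suffices) |

**Definition 2.1. (Scheme)** All parties share random coins that are independent of the inputs. Device $i$ maps $V_i$ to $L$ packets of $w$ bits. The central device receives a non-empty subset of each device's packets, with their sequence numbers, and outputs $\hat V$. The subsets are arbitrary but independent of the coins. There is no other communication.

Encoders may differ between devices, and the decoder may be any function of everything it receives. The coins supply fully random hash functions. Sequence numbers cost another $\lceil\log_2L\rceil$ bits if the transport layer does not provide them.

**Definition 2.2. (Envelope and curve)** An *envelope* is a non-zero vector $U$ with $u_1\ge\dots\ge u_m\ge0$. A vector *fits* $U$ if its $j$-th largest magnitude is at most $u_j$ for every $j$. A *curve* is a non-increasing function $D:\{1,\dots,L\}\to(0,\infty)$. A scheme *achieves* $D$ if, for all fitting inputs, all received subsets and all keys $j$,
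$$\mathbb E(\hat v_j-v_j)^2\le\sum_{i=1}^nD(K_i).$$

**Definition 2.3. (Cost)** For $\nu\in(0,\infty]$, let
$$r_\nu(c)=\max_{K:\ D(K)\le\nu c}\frac{c}{K(c+D(K))},\qquad W_\nu(U,D)=\int_0^\infty N(c)\,r_\nu(c)\,\frac{dc}{c},$$
where $N(c)=|\{j:u_j^2\ge c\}|$ and an empty maximum is $0$.

For $\nu=n$, this is the integral of Section 1.3. The function $r_\nu(c)$ is non-decreasing in both $c$ and $\nu$. Replacing $D$ by $D/\alpha$ turns $r_\nu(c)$ into $r_\nu(\alpha c)$. For $\alpha\ge1$, the definition gives
$$r_\nu(\alpha c)\le\alpha\, r_{\alpha\nu}(c),\qquad W_\nu(U,D/\alpha)\le\alpha\, W_{\alpha\nu}(U,D). \tag{2}$$

## 3 MINMAX FOUNTAIN

We first construct both versions for one device. We then aggregate over devices and prove the lower bounds.

### 3.1 Optimal Version

Assume $\|X\|_\infty<1$, and put $\Delta_o=2^{-o}$ and $c_o=4^{-o}$. Key $j$ has *class* $b\ge1$ if $\Delta_b\le|x_j|<2\Delta_b$, and class $\infty$ if $x_j=0$. It is *active* at level $o$ if its class is at most $o$. Let $N_o\ge1$ be a bound, known to the decoder, on the number of keys active at level $o$.

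**Digit tables:** We use 16 symbols. Four are *start* symbols, each holding a sign and a bit. Two are *digit* symbols. The other ten are invalid.

For a key $j$ of class $b$, write $|x_j|=\Delta_b(1+f_j)$, and draw a shared uniform dither $\delta_j\in[0,1)$. Its symbol at level $b$ is the start symbol holding the sign of $x_j$ and the integer part of $f_j+\delta_j$. Its symbols at later levels are the successive binary digits of the fractional part.

Each level is stored in a standard retrieval table [10, 11].

1. Add dummy keys until exactly $N_o$ keys are active.
2. Hash every key to one cell in each of two arrays of $2N_o$ four-bit cells. The active keys form the edges of a bipartite multigraph.
3. If this graph has a cycle, repeat with fresh hashes. Let $T_o$ be the number of attempts.
4. Give every key an independent shared four-bit mask for this level. To *read* a key is to XOR its two cells and its mask. Traverse the forest and fill the cells so that each active key reads its symbol.

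The expected number of cycles in an attempt is at most
$$\sum_{t\ge1}\frac{N_o^{2t}}{2t\,(2N_o)^{2t}}<\frac16 .$$
Thus $T_o$ is geometric, its law depends only on $N_o$, and $\mathbb E\,2^{T_o}\le5/2$.

Given tables $1,\dots,\ell$, the decoder reads key $j$ at levels $\ell,\ell-1,\dots$ until it meets a symbol that is not a digit. Suppose this is a start symbol at level $b$. The symbols read specify a sign and a binary number $\phi\in[0,2)$ with $\ell-b$ fractional digits. The decoder sets
$$\hat b_j=b,\qquad y_j=\pm\Delta_b\,\bigl(1+\phi+2^{b-\ell-1}-\delta_j\bigr).$$
In every other case, including $\ell=0$, it sets $\hat b_j=\infty$ and $y_j=0$.

**Example of digit tables:** Let $x_j=-0.3$ and $\delta_j=0.6$. The class is $2$, and $f_j+\delta_j=0.8$. Level 2 stores the start symbol $(-,0)$, and levels 3 and 4 each store the digit 1. Four tables give $y_j=-0.31875$.

**Lemma 3.1.** *Fix $\ell$ and the cell hashes.*

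*(a) If $j$ has class $b\le\ell$, then $\hat b_j=b$, and $y_j-x_j$ has mean $0$ and variance $c_\ell/12$.*

*(b) Otherwise, $y_j$ is symmetric given $\hat b_j$, and $\mathbb E\,y_j^2\le4.5\,c_\ell$.*

*Proof.* In (a), the decoder reads the true symbols. The discarded remainder of $f_j+\delta_j$ is uniform on $[0,2^{b-\ell})$. So the error is uniform on a centered interval of length $\Delta_\ell$.

In (b), the masks of $j$ were not used to build tables $1,\dots,\ell$. Its readings are therefore independent and uniform. The sign is uniform given $\hat b_j$, and $\Pr[\hat b_j=b]=\frac14\,8^{b-\ell}$. On that event $|y_j|\le3\Delta_b$. Hence
$$\mathbb E\,y_j^2\le\tfrac94\,c_\ell\sum_{t\ge0}(4/8)^t=4.5\,c_\ell.\qquad\square$$

**Nested parities:** Fix a last level $H$. *Block* $o$ consists of $T_o$ in unary, using $T_o$ bits, followed by a payload that contains table $o$. The payload has a known length $\lambda_o-4\ge1$.

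Concatenate blocks $1,\dots,H$, and pad or truncate the result to length $\sum_o\lambda_o$. Cut it into *segments* of lengths $\lambda_1,\dots,\lambda_H$. A *level-$o$ parity* is an $\mathbb F_2$-linear form in segments $1,\dots,o$. Its coefficients come from shared coins that are independent of those used in the blocks.

**Lemma 3.2.** *Let $h\le H$. Suppose that for every non-zero string on segments $1,\dots,h$, with first non-zero segment $b$, all received parities of levels at most $h$ vanish on it with probability at most $32^{-(\lambda_b+\dots+\lambda_h)}$.*

*Then the decoder recovers the first $\ell\le h$ blocks, where $\ell$ depends only on the parity coins and the $T_o$. Moreover,*
$$\Pr[\ell<b]\le2\cdot8^{-(h-b+1)}\quad(1\le b\le h),\qquad \mathbb E\,c_\ell\le3c_h.$$

*Proof.* Let $\ell'\le h$ be the number of leading segments determined by these parities. It depends only on their kernel. If $\ell'=t<h$, some kernel string has first non-zero segment $t+1$. A union bound over strings gives
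$$\Pr[\ell'=t]\le16^{-(\lambda_{t+1}+\dots+\lambda_h)}\le16^{-5(h-t)}.$$
This bound also holds for $t=h$.

Let $\ell$ be the smaller of $\ell'$ and the number of complete blocks in the first $\ell'$ segments. Put $q=h-b+1$. Summing over $t<b$ gives $\Pr[\ell'<b]\le16^{-q}$.

If $\ell'=t\ge b$ but $\ell<b$, then $T_1+\dots+T_b>4t$. This event is independent of $\ell'$, and by Markov's inequality it has probability at most $(5/2)^b16^{-t}$. There are $q$ such values of $t$, so
$$\Pr[\ell<b]\le16^{-q}+q\,(5/2)^b\,16^{-h}\le(1+2.5q)\,16^{-q}\le2\cdot8^{-q}.$$
Finally, $\mathbb E\,c_\ell\le c_h\bigl(1+\sum_{q\ge1}2\cdot8^{-q}4^q\bigr)=3c_h$. $\square$

**Encoding process of $\mathrm{Fountain}_{\mathrm{opt}}$:** Fix $U$, $D$ and $\nu\in[1,\infty]$. Scaling values by $\alpha$ and $D$ by $\alpha^2$ leaves $W_\nu$ unchanged, so assume $u_1\in[1/2,1)$. For $o\ge1$, set
$$N_o=N(c_o),\qquad r_o=r_\nu(c_o),\qquad \lambda_o=16N_o+4,$$
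and let $Z=\sum_oN_or_o$. For $c\in[c_o/4,c_o]$, we have $N(c)\ge N_o$, and (2) gives $r_{4\nu}(c)\ge r_o/4$. Integrating,
$$Z\le3\,W_{4\nu}(U,D). \tag{3}$$

Each packet count $K$ divides the classes into three groups.

- **Large:** $c_o\ge D(K)$. These are the classes $1,\dots,h(K)$, and they satisfy $r_o\ge1/(2K)$.
- **Small:** $D(K)/\nu\le c_o<D(K)$. These satisfy $r_o\ge c_o/(2KD(K))$.
- **Negligible:** $c_o<D(K)/\nu$.

We build tables up to $H=h(L)$.

For the small classes, packet counts that need similar precision per packet share their measurements. Define the integer $s(K)$ by
$$2^{s(K)}\le\frac1{KD(K)}<2^{s(K)+1}.$$
Let $B_s$ be the set of classes that are small for some $K$ with $s(K)=s$. Let $X^{(s)}$ be $X$ restricted to these classes, and put
$$\rho_s^2=4\sum_{o\in B_s}N_oc_o\ \ge\ \|X^{(s)}\|_2^2 .$$
If $o\in B_s$, then $2^s\le2r_o/c_o$. Summing a geometric series for each $o$ gives
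$$\sum_s2^s\rho_s^2\le16Z. \tag{4}$$

Let $w=\lfloor300Z\rfloor+1$. Every bit of every packet independently draws its type from the shared coins.

- With probability $14\lambda_or_o/w$, for each $o\le H$, it is a uniformly random level-$o$ parity.
- With probability $2^s\rho_s^2/w$, for each $s$, it is the sign bit
$$\chi=\operatorname{sign}\Bigl(\langle g,X^{(s)}\rangle+g_0\sqrt{\rho_s^2-\|X^{(s)}\|_2^2}\Bigr),$$
where $(g_0,g)$ is a fresh shared standard Gaussian vector.
- Otherwise it is unused.

By (4) and $\lambda_o\le20N_o$, these probabilities sum to at most $296Z/w<1$.

**Theorem 3.3.** *For every $U$, $D$ and $\nu\in[1,\infty]$, there is a code with $w\le1+A\,W_{A\nu}(U,D)$ such that, for every $X$ fitting $U$, any $K$ packets give estimates with*
$$\operatorname{Var}\hat x_j\le\frac{D(K)}2,\qquad (\mathbb E\hat x_j-x_j)^2\le\frac{D(K)}{2\nu}\qquad\text{for all }j.$$
*For $\nu=\infty$, the code is unbiased.*

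*Proof.* We analyze the construction above and rescale $D$ at the end. Fix $K$ received packets, and write $h=h(K)$ and $s=s(K)$. The estimate is $\hat x_j=x'_j+x''_j$, with the two parts defined below.

*The sign bits.* Set
$$x'_j=\frac{\sqrt{\pi/2}}{K2^s\rho_s}\sum\chi\,g_j,$$
where the sum is over the received sign bits of type $s$. If $B_s$ is empty, set $x'_j=0$. We have $\mathbb E[\chi g_j]=\sqrt{2/\pi}\,x^{(s)}_j/\rho_s$ and $\mathbb E[(\chi g_j)^2]=1$. The $Kw$ received bits contribute independently, so
$$\mathbb E\,x'_j=x_j^{(s)},\qquad \operatorname{Var}x'_j\le\frac{\pi}{2K2^s}\le\pi D(K).$$

*The tables.* Take a string with first non-zero segment $b\le h$, and let $S=\lambda_b+\dots+\lambda_h$. Each received bit is, independently with probability at least $3.5S/(Kw)$, a parity of level at most $h$ that is non-zero on this string. Since $e^{-3.5}<1/32$, Lemma 3.2 applies.

The numbers $P_b=\Pr[\ell\ge b]\ge3/4$, for $b\le h$, do not depend on $X$. So the decoder can set
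$$x''_j=\begin{cases}y_j/P_{\hat b_j}&\text{if }\hat b_j\text{ is finite and not in }B_s,\\0&\text{otherwise.}\end{cases}$$
The masks and dithers are independent of $\ell$. Let $b$ be the true class of $j$. If $b\le h$ and $b\notin B_s$, Lemma 3.1 gives
$$x''_j=x_j\,\frac{\mathbf 1[\ell\ge b]}{P_b}+e_j,\qquad \mathbb E[e_j\mid\ell]=0,\qquad\mathbb E[e_j^2\mid\ell]\le8c_\ell.$$
For every other key, the same holds with the first term removed. The first term has mean $x_j$ and variance at most
$$4c_b\cdot\tfrac43\cdot2\cdot8^{-(h-b+1)}\le\tfrac43c_h.$$
Since $c_h<4D(K)$, we get $\operatorname{Var}x''_j\le26c_h\le104D(K)$.

*Combining the parts.* Every large or small class is counted exactly once in expectation. Only a negligible value can be omitted, and its square is less than $4D(K)/\nu$. Also,
$$\operatorname{Var}\hat x_j\le(\sqrt{104}+\sqrt\pi)^2D(K)\le144D(K).$$

Now run the construction with $D/300$ in place of $D$. Both error bounds follow. By (2) and (3), $w\le1+270000\,W_{1200\nu}(U,D)$. $\square$

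**Limitations of $\mathrm{Fountain}_{\mathrm{opt}}$:** Both sides must know the envelope, and each sign bit takes a pass over the vector. The next version removes these restrictions for the MinMax curve.

### 3.2 Adaptive Version

**Intuition behind $\mathrm{Fountain}_{\mathrm{adp}}$:** Every key with $u_j^2\ge c$ contributes at least $c/(c+C)$ to (1). Hence
$$K\,(c+C_U(K))\ge c\,N(c).$$
For the MinMax curve, this says $N(c)\,r_\infty(c)\le1$. Each binary scale of accuracy should therefore cost $O(1)$ bits per packet, whatever the vector.

**Encoding process of $\mathrm{Fountain}_{\mathrm{adp}}$:** A flag handles $X=0$. Otherwise, scale $X$ by a power of two so that $\|X\|_2\in[1/2,1)$. Let $\beta=362$ and $H_0=\lceil\log_2(1/\varepsilon)\rceil+4$. For $0\le o\le H_0$, define
$$Q_o=\sum_j\min\{1,x_j^2/c_o\},$$
and let $M_o$ be the least power of two that is at least $\max\{1,Q_o\}$. Then $M_0=1$ and $M_{o+1}/M_o\in\{1,2,4\}$. Let $H\le H_0$ be the last level with $M_H\le\beta L$.

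1. Build tables $1,\dots,H$ with $N_o=M_o$.
2. Give each key a shared random sign $\xi_j$ and a shared random bit string. At level $o\ge0$, the first $\log_2M_o$ bits of this string choose the key's bucket.
3. For each bucket at level $o$, compute $z=\sum\xi_jx_j/\Delta_o$ over its inactive keys. Store only the bit $\mathbf 1[z>\tau]$, where $\tau$ is a fresh shared standard Cauchy variable.
4. For $o\ge1$, put the table and the bucket bits in block $o$. Thus $\lambda_o=17M_o+4$.
5. Put into every packet the scale exponent, the ratios $M_{o+1}/M_o$, the level-0 bucket bit, and $105\beta$ parities of each level. The level-$o$ parities are distinct rows of a uniformly random Toeplitz matrix over $\mathbb F_2$, independent across levels.

**Theorem 3.4.** *Let $0<\varepsilon\le1/2$. A packet of $\mathrm{Fountain}_{\mathrm{adp}}$ holds $O(\log(1/\varepsilon))$ bits and one scale exponent. For every $X\in\mathbb R^m$, any $K\ge1$ packets give estimates with*
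$$\mathbb E\,\hat x_j=x_j,\qquad\operatorname{Var}\hat x_j\le\max\{C_X(K),\ \varepsilon^2\|X\|_2^2\}\qquad\text{for all }j.$$
*With unit-cost arithmetic and hashing, all $L$ packets are computed in expected time $O(m+L\operatorname{polylog}(L/\varepsilon))$. Decoding takes time polynomial in $K$ and $\log(1/\varepsilon)$, followed by $O(\log(1/\varepsilon))$ per queried key.*

*Proof. Recovery.* Let $h\le H$ be the last level with $M_h\le\beta K$. For each $1\le o\le h$, the decoder has $105\beta K\ge5\lambda_o$ parities of level $o$. A random Toeplitz matrix maps any fixed non-zero vector to a uniform vector. So Lemma 3.2 applies. The recovered level $\ell$ is independent of the masks, dithers, buckets, signs and thresholds.

*Estimation.* From the level-$\ell$ bucket of key $j$, compute
$$\hat z=\pi(1+\tau^2)\bigl(\mathbf 1[z>\tau]-\mathbf 1[0>\tau]\bigr),\qquad \hat x_j=y_j+\xi_j\Delta_\ell\,\hat z.$$
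Integrating over $\tau$ gives
$$\mathbb E[\hat z\mid z]=z,\qquad \mathbb E[\hat z^2\mid z]=\pi\bigl(|z|+|z|^3/3\bigr).$$
Condition on $\ell$. The second term of $\hat x_j$ has mean $x_j$ if $j$ is inactive at level $\ell$, and mean $0$ otherwise. By Lemma 3.1, $\hat x_j$ is unbiased.

Let $\Lambda$ be the sum of $x_k^2/c_\ell$ over the inactive keys $k$ in this bucket. Each term is at most $1$, and the terms over all buckets sum to at most $M_\ell$. Hence $\mathbb E\Lambda\le2$ and $\operatorname{Var}\Lambda\le1$. It follows that
$$\mathbb Ez^2\le2,\qquad \mathbb Ez^4\le3\,\mathbb E\Lambda^2\le15,\qquad \mathbb E\hat z^2\le\pi\bigl(\sqrt2+\sqrt{30}/3\bigr)<10.5 .$$
The two terms of $\hat x_j$ are independent given $\ell$. Therefore
$$\operatorname{Var}\hat x_j\le15\,\mathbb Ec_\ell\le45c_h.$$

*Comparison with MinMax.* If $h=H_0$, then $45c_h\le\varepsilon^2\|X\|_2^2$. Otherwise $M_{h+1}>\beta K$, so $Q_{h+1}>181K$. In particular, $C=C_X(K)$ is positive. If $c_{h+1}\ge C/180$, then
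$$Q_{h+1}\le\sum_j\min\{1,180x_j^2/C\}\le181\sum_j\frac{x_j^2}{x_j^2+C}=181K,$$
a contradiction. Thus $45c_h=180c_{h+1}<C$.

*Time.* One pass finds the classes and their squared norms, which give all the $Q_o$. Build the bucket sums at level $H$. Obtain level $o-1$ from level $o$ by merging buckets, rescaling, and adding the keys of class $o$. These steps and the tables take $O(m+H_0L)$ expected time. The parities take $H$ Toeplitz products of dimension $O(HL)$, computed by fast polynomial multiplication. The decoder uses Gaussian elimination, and then reads $O(H)$ cells per key. $\square$

**Accuracy of $\mathrm{Fountain}_{\mathrm{adp}}$ (Theorem 3.4):** The benchmark is the best unbiased sampler that knows $K$ and loses nothing. For values and precision polynomial in $m$, both a sample and a packet have $O(\log m)$ bits. Relative to that sampler, arbitrary loss of unknown extent costs only a constant factor in size.

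### 3.3 Aggregation & Optimality

The central device aggregates by adding estimates that were made with independent coins. We now show that no other scheme is substantially better.

Fix any scheme, and include any private randomness in the shared coins. We use Han's inequality [12]: for discrete variables $P_1,\dots,P_L$ and any side information $F$, the average of $\mathsf H(P_S\mid F)/K$ over subsets $S$ of size $K$ is non-increasing in $K$. Entropy is measured in nats.

**A random input:** Consider device $i$ with envelope $U$. A *digit* is a pair $d=(j,t)$ with $u_j>0$ and $t\ge1$. Its amplitude is $a_d=u_j4^{-t}$. Order the digits by non-increasing amplitude.

Draw independent uniform signs $\sigma_{i,d}$ and a uniform cyclic shift $\eta_i$. Place the value $\sum_t\sigma_{i,(j,t)}\,a_{(j,t)}$ at key $j+\eta_i \pmod m$. The resulting vector fits $U$.

Deliver the packets in a uniformly random order. Let $R_i$ consist of this order, the shift and the shared coins. Let $F_{i,d}(K)$ consist of the first $K$ packets and the device's signs before digit $d$. Define
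$$\mu_{i,d}(K)=\mathbb E[\sigma_{i,d}\mid R_i,F_{i,d}(K)],\qquad J_{i,d}(K)=\mathbb E\,\mu_{i,d}(K)^2.$$
The quantity $J_{i,d}(K)$ is non-decreasing in $K$.

Signs and packet orders are independent across devices, but we will couple the shifts. Given $R=(R_1,\dots,R_n)$, the devices are independent. They remain independent after we also condition on one $F_{i,d}(K)$ for each device. In particular, the other devices' data do not change $\mu_{i,d}(K)$.

**Lemma 3.5.** *Consider one or more devices with the same envelope $U$ and packet length $w$. Let $J_d(K)$ be the average of their $J_{i,d}(K)$. Let $D\ge0$ be non-increasing, let $\kappa>0$, and suppose*
$$J_d(K)\ge\kappa\,\frac{a_d^2}{a_d^2+D(K)}\qquad\text{whenever }D(K)\le\nu a_d^2 .$$
*Then $\kappa\,W_{\nu/16}(U,D)\le90w$.*

*Proof.* The digits for which some $K$ satisfies $D(K)\le\nu a_d^2$ form an initial segment. For each of them, let $K_d$ be the least such $K$ minimizing $K(a_d^2+D(K))$.

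We claim that $K_d$ is non-decreasing along the order. Suppose that squared amplitudes $c>c'$ had minimizers $K>K'$. Each minimizer is admissible for the other amplitude, because $D$ is non-increasing. Adding the two minimality inequalities gives $(K-K')(c-c')\le0$, a contradiction.

Fix a device, and write $P^K$ for its first $K$ packets. Put
$$E_d=\frac{\mathsf H(P^{K_d}\mid R_i,\sigma_{i,<d})}{K_d}.$$
The chain rule and Han's inequality give
$$E_d=\frac{I(\sigma_{i,d};P^{K_d}\mid R_i,\sigma_{i,<d})+\mathsf H(P^{K_d}\mid R_i,\sigma_{i,\le d})}{K_d}\ \ge\ \frac{J_{i,d}(K_d)}{2K_d}+E_{d+1}.$$
Here we used Pinsker's inequality and the independence of $\sigma_{i,d}$ from $(R_i,\sigma_{i,<d})$. If $d$ is the last digit of the segment, take $E_{d+1}=0$. Since $E_1\le w$, summing gives $\sum_dJ_{i,d}(K_d)/K_d\le2w$.

Averaging over the devices and using the hypothesis,
$$\kappa\sum_dr_\nu(a_d^2)\le2w.$$
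For each $j$, the intervals $(a_d^2,16a_d^2]$ partition $(0,u_j^2]$. On such an interval, (2) gives $r_{\nu/16}(c)\le16\,r_\nu(a_d^2)$. So $W_{\nu/16}\le16\ln16\sum_dr_\nu(a_d^2)$, and the lemma follows. $\square$

**Theorem 3.6.** *Let $w^*$ be the least packet length of any scheme, biased or not, that achieves the curve $D$ for $n$ devices with common envelope $U$. Then*
$$\frac1A\,W_{n/A}(U,D)\ \le\ w^*\ \le\ 1+A\,W_{An}(U,D).$$

*Proof.* For the upper bound, use Theorem 3.3 with $\nu=n$, independently on each device. The total variance is at most $\frac12\sum_iD(K_i)$. By Cauchy–Schwarz, so is the squared total bias.

For the lower bound, give all devices the same shift. Fix a digit $d=(j,t)$ and a count $K$ with $D(K)\le na_d^2/288$. Deliver $K$ packets from each device. Abbreviate $a=a_d$, $D=D(K)$, $\mu_i=\mu_{i,d}(K)$ and $J=J_d(K)$. Reveal $R$ and all the $F_{i,d}(K)$, and consider the key that carries digit $d$. We show that
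$$J\ge\frac{a^2}{96(a^2+D)}. \tag{5}$$

*Case 1: $D\le a^2/5$.* The coarser digits of this key are known. On each device, its finer digits sum to at most $a/3$ in magnitude. The two choices of $\sigma_{i,d}$ therefore give values at least $4a/3$ apart. So the conditional variance of the local value is at least $\frac49a^2(1-\mu_i^2)$.

The local values are conditionally independent. Hence any estimate of their sum has mean squared error at least $\frac49a^2n(1-J)$. This is at most $nD$, so $J>1/2$.

*Case 2: $D>a^2/5$.* Let $Y$ be the scheme's estimate for this key minus the known contribution of the coarser digits. Let $\mathbb P_\theta$ be the distribution in which the signs $\sigma_{1,d},\dots,\sigma_{n,d}$ are independent with mean $\theta$, and everything else is unchanged. All inputs still fit $U$, so
$$\mathbb E_\theta(Y-na\theta)^2\le2nD+2\cdot\tfrac{16}{15}\,na^2\le\omega^2,\qquad\text{where }\omega^2=3n(a^2+D).$$
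Choose $\theta=4\omega/(na)$. This is valid because $\theta^2<288D/(na^2)\le1$.

By Chebyshev's inequality, the event $Y\ge2\omega$ has probability at most $1/4$ under $\mathbb P_0$, and at least $3/4$ under $\mathbb P_\theta$. By Pinsker's inequality, the two laws of the revealed data have relative entropy at least $1/2$.

Their likelihood ratio is $\prod_i(1+\theta\mu_i)$. Under $\mathbb P_0$ and given $R$, the $\mu_i$ are independent with mean zero. Therefore
$$\frac12\le\sum_i\mathbb E_\theta\ln(1+\theta\mu_i)\le\theta\sum_i\mathbb E_\theta\,\mu_i=\theta^2nJ.$$
This is (5).

Lemma 3.5, with $\kappa=1/96$ and $\nu=n/288$, now gives $W_{n/4608}(U,D)\le8640\,w^*$. $\square$

**Role of unbiasedness (Theorem 3.6):** Zhao et al. argue for unbiasedness because bias accumulates over devices. The theorem quantifies how much bias can help. At packet count $K$, a scheme may ignore values below about $\sqrt{D(K)/n}$. Up to the stated constants, allowing bias gains nothing more.

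We next allow each device its own envelope and packet length. We also stop assuming that the target error is a sum of per-device terms.

**Theorem 3.7.** *Let device $i$ have envelope $U_i$ and packet length $w_i$. Consider a scheme that is unbiased for all fitting inputs and received subsets. Let $\mathcal D(K_1,\dots,K_n)$ be its worst-case per-coordinate variance, assumed finite. Then there are curves $D_i$ such that*
$$W_\infty(U_i,D_i)\le180\,w_i,\qquad \sum_iD_i(K_i)\le\mathcal D(K_1,\dots,K_n)\quad\text{for all }K_1,\dots,K_n.$$
*Conversely, for any curves $D_i$, there is an unbiased scheme with variance at most $\sum_iD_i(K_i)$ and $w_i\le1+A\,W_\infty(U_i,D_i)$.*

*Proof.* The converse is Theorem 3.3 with $\nu=\infty$. For the first claim, define
$$D_i(K)=\sup_d\ a_d^2\Bigl(\frac1{J_{i,d}(K)}-2\Bigr),$$
where $d$ ranges over the digits of device $i$. This function is non-increasing. It is non-negative because $J_{i,d}\le1$ and the amplitudes tend to zero.

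Fix counts $K_i$, and one digit $d_i=(j_i,t_i)$ of amplitude $a_i$ for each device. Choose a uniform key $k$ and set $\eta_i=k-j_i$. Each shift is still uniform, and all the chosen digits lie at key $k$. Write $\mu_i=\mu_{i,d_i}(K_i)$ and $J_i=\mathbb E\mu_i^2$.

Let $Y$ be $\hat v_k$ minus the contribution of the digits $(j_i,t)$ with $t<t_i$. Unbiasedness gives
$$\mathbb E[Y\sigma_{i,d_i}]=a_i,\qquad \mathbb EY^2\le\mathcal D(K_1,\dots,K_n)+\tfrac{16}{15}\sum_ia_i^2.$$
The variable $Y$ is a function of $R$ and the $F_{i,d_i}(K_i)$. So $\mathbb E[Y\mu_i]=a_i$, and in particular $J_i>0$.

The $\mu_i$ are orthogonal, so Bessel's inequality gives $\sum_ia_i^2/J_i\le\mathbb EY^2$. Taking the supremum over each $d_i$ proves $\sum_iD_i(K_i)\le\mathcal D(K_1,\dots,K_n)$.

By definition, $J_{i,d}(K)\ge a_d^2/(2a_d^2+D_i(K))$ for all $d$ and $K$. Apply Lemma 3.5 to device $i$ alone, with $\kappa=1/2$ and $\nu=\infty$. It gives $W_\infty(U_i,D_i)\le180w_i$. Finally, $D_i$ is positive, since a zero value would make this integral diverge. $\square$

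**Separation of devices (Theorem 3.7):** One set of curves works for all loss patterns at once. For worst-case unbiased aggregation, correlated randomness and joint decoding save at most a constant factor in each device's packet length.

## 4 APPLICATIONS

**Distributed State Aggregation:** Access counts are often modeled by a Zipf law. We ask how long a packet must be to be worth $G$ optimal samples at every packet count.

**Corollary 4.1.** *Fix $p>1/2$, and let $u_j=j^{-p}$. Let $G\ge1$ be an integer with $2GL\le m$, and let $D(K)=C_U(GK)$. For all $n$, and all $L$ above a constant depending on $p$,*
$$w^*=\Theta(G\log L),$$
*with constants depending only on $p$.*

*Proof.* For $k<K\le m/2$, equation (1) gives
$$u_{2K}^2\le C_U(K)\le\frac{\sum_{j>k}u_j^2}{K-k}.$$
Taking $k=\lfloor K/2\rfloor$ shows that $D(K)=\Theta((GK)^{-2p})$. Also $N(c)\le c^{-1/(2p)}$, with equality up to a factor of two on $[D(L),1]$.

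For the upper bound, split the integral $W_\infty$ into three ranges.

- Above $D(1)$, the bound $r_\infty\le1$ gives a contribution of $O(G)$.
- Below $D(L)$, the bound $r_\infty(c)=O\bigl(c/(LD(L))\bigr)$ gives $O(G)$.
- Between them, the inequality that opens Section 3.2 gives $N(c)r_\infty(c)\le G$. This range contributes $O(G\log L)$.

For the lower bound, take $A\,D(L)\le c\le\min\{1,D(1)\}$. The least $K$ with $D(K)\le c/A$ is $O(c^{-1/(2p)}/G)$. Hence $N(c)\,r_{n/A}(c)\ge N(c)/(2K)=\Omega(G)$. This range has logarithmic length $\Omega(\log L)$.

Theorem 3.6 completes both bounds. $\square$

Take $L=\lfloor\sqrt m\rfloor$ and packets of $O(\log m)$ bits, the size of a sample. The corollary forces $G=O(1)$. In this setting, the MinMax curve is the limit for all codes, up to a constant factor in the number of packets.

The logarithm comes from not knowing the packet count. If only one count $K$ matters, let the curve grow without bound below $K$ and stay constant above it. Then $W_\infty$ tends to
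$$\frac1K\sum_j\ln\Bigl(1+\frac{u_j^2}{D(K)}\Bigr),$$
which is $O(G)$ for this envelope.

**Federated Learning:** Let each participant run $\mathrm{Fountain}_{\mathrm{adp}}$ on its gradient with independent coins. Suppose at least one packet arrives from each. The server obtains an unbiased sum whose per-coordinate variance is at most
$$\sum_i\max\{C_{V_i}(K_i),\ \varepsilon^2\|V_i\|_2^2\}.$$
No participant needs to know its loss rate.

If a guarantee in terms of the full norm is enough, packets can be shorter. For $D(K)=\|U\|_2^2/(GK)$, we have $r_\infty(c)\le cG/\|U\|_2^2$, so $W_\infty\le G$. Then $O(G)$ bits suffice for every $L$.

## 5 RELATED WORK

**Sampling and distributed frequency estimation:** The maximum-variance objective and equation (1) are due to Zhao et al. [1]. Huang, Yi, Liu and Chen [13] used Bloom filters to avoid transmitting keys in unbiased frequency estimation, and our tables develop that idea. Woodruff and Zhang [14] and Huang et al. [15] give tight or near-tight communication bounds for norm-based guarantees over reliable links. Dropping values below the total error divided by $n$ appears in [15]. Case 2 of Theorem 3.6 is a two-point testing argument in the spirit of the gap-majority bounds of [14].

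**Coding for packet loss:** Protecting a progressive description with unequal redundancy is the approach of [2, 8]. Nested parities are a form of expanding window fountain code [16]. The entropy telescoping in Lemma 3.5 comes from multilevel diversity coding [17], and Tian et al. [9] adapted it to Gaussian distortion. We apply it to individual digits, including those far below the noise level, and match it by sharing sign bits among packet counts. To our knowledge, the resulting multiplicative characterization, for arbitrary envelopes, curves and numbers of devices, is new.

**Retrieval and quantization:** The table construction is from [10, 11], and subtractive dithering is classical. The Gaussian sign identity is standard in one-bit compressed sensing [18]. One-bit estimation with random thresholds is also known. See [19] for unbiased one-bit compression and the role of heavy tails.

## 6 CONCLUSION

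For one-way aggregation with shared randomness and losses independent of it, we determined which accuracy curves are achievable, up to constant factors. The answer is a single integral over the magnitude envelope. It covers all schemes for devices with a common envelope, and all unbiased schemes for unequal devices. At polynomial precision, the MinMax curve can be attained from any subset of packets that are a constant factor longer than samples.

Our codes answer queries by key. They do not list the large keys, and they may assign noise to zero values. The constants in our proofs are too large to support claims of practical performance, and finding the sharp constants remains open.
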